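# A Short Proof of the Error Bound for Distributed Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Fan (2022) bounded the error of distributed sliced inverse regression and cumulative slicing estimation by a multiple of $(d_0p/N)^{1/2}+d_0^{1/2}p/n$ in the $\psi_1$-norm. We derive this bound from two elementary lemmas, one on projection matrices and one on V-statistics. Each is used once at the local nodes and once at the central node. The proof treats both methods together, and needs neither a minimal local sample size nor invertible sample covariance matrices. A separate argument, built on the same lemmas, gives the companion bound for sparse estimates.

## 1 When the Local Estimates are Dense

Suppose $N=mn$ independent observations $z_{i,j}=(x_{i,j},Y_{i,j})\in\mathbb R^p\times\mathbb R$ are stored at $m$ nodes, and are identically distributed within each node. Xu et al. (2022) consider the model

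$$F_j(Y_{i,j}\mid x_{i,j})=F_j(Y_{i,j}\mid B^{\mathrm T}x_{i,j}),\qquad i=1,\dots,n,\quad j=1,\dots,m,$$

where $B\in\mathbb R^{p\times d_0}$ has orthonormal columns. Write $P=BB^{\mathrm T}$ and $\mathrm{dist}(\widehat B,B)=\|\widehat B\widehat B^{\mathrm T}-P\|_F$. We drop the index $j$ when only one node is involved.

At a given node, let $\Sigma=\mathrm{cov}(x)$ and $\mu(J)=\mathrm{cov}\{x,1(Y\in J)\}$. Their sample versions are

$$\widehat\Sigma=n^{-1}\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^{\mathrm T},\qquad \widehat\mu(J)=n^{-1}\sum_{i=1}^n(x_i-\bar x)1(Y_i\in J).$$

Both methods use matrices of the form $M=\sum_{h=1}^HA_h/p_h$ and $\widehat M=\sum_{h=1}^H\widehat A_h/\widehat p_h$.

- In sliced inverse regression (Li, 1991) with fixed slices $J_1,\dots,J_H$, we have $p_h=\mathrm{pr}(Y\in J_h)$ and $A_h=\mu(J_h)\mu(J_h)^{\mathrm T}$. The estimates use the sample proportions and $\widehat\mu$. Empty slices are omitted.
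- In cumulative slicing estimation (Zhu et al., 2010), we have $H=1$ and $p_1=\widehat p_1=1$. With $J(y)=(-\infty,y]$, the matrix $A_1$ is the expectation of $\mu\{J(Y)\}\mu\{J(Y)\}^{\mathrm T}$, and $\widehat A_1=n^{-1}\sum_i\widehat\mu\{J(Y_i)\}\widehat\mu\{J(Y_i)\}^{\mathrm T}$.

Define $\Omega_j=\Sigma_j^{-1}M_j\Sigma_j^{-1}$. The distributed estimate is computed in three steps.

**Algorithm 1**

1. Node $j$ computes $\widehat\Omega_j=\widehat\Sigma_j^{-1}\widehat M_j\widehat\Sigma_j^{-1}$.
2. It sends the top $d_0$ eigenvectors $\widehat B_j$ of $\widehat\Omega_j$ to the central node. If $\widehat\Sigma_j$ is singular, it may send any $d_0$ orthonormal vectors.
3. The central node forms $\widehat T=m^{-1}\sum_j\widehat P_j$, where $\widehat P_j=\widehat B_j\widehat B_j^{\mathrm T}$, and returns its top $d_0$ eigenvectors $\widehat B_{a1}$.

Let $\|\cdot\|$ be the spectral norm, and let $\|Z\|_{\psi_\alpha}=\sup_{r\ge1}r^{-1/\alpha}\|Z\|_{L_r}$. We assume that, for some $K\ge1$ and $0<\gamma\le1$, every node satisfies the following conditions.

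**(C1)** $\|u^{\mathrm T}(x-Ex)\|_{\psi_2}\le K$ for all unit vectors $u$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $p_h\ge1/K$ for all $h$. In particular, $H\le K$.

**(C3)** $\mathrm{span}(\Omega)=\mathrm{span}(B)$, and the nonzero eigenvalues of $\Omega$ are at least $\gamma$.

Our account of Xu et al. (2022) is based on their Supplement, and the conditions are written out here in the form in which its proofs use them. The bound on $p_h$ is implicit there, in the replacement of $\widehat p_{h,j}$ by $p_{h,j}$ with constants free of $j$. The model and the linearity condition enter only through (C3). Throughout, $C,c,C_0,C_1$ are positive constants depending only on $K$.

**Theorem 1.** *Under Conditions (C1)–(C3), for both methods and all $m$, $n$ and $p$,*

$$\|\mathrm{dist}(\widehat B_{a1},B)\|_{\psi_1}\le C\left\{\gamma^{-1}(d_0p/N)^{1/2}+\gamma^{-2}d_0^{1/2}p/n\right\}.$$

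This is the main bound of Xu et al. (2022), with its dependence on $\gamma$ made explicit. For fixed $\gamma$ and $m=O(n/p)$, it gives the pooled rate $(d_0p/N)^{1/2}$.

The original proof follows Fan et al. (2019). It introduces the top eigenspace of $E\widehat T$, establishes an eigengap for it, and bounds its distances to $\widehat B_{a1}$ and $B$ through five lemmas. These call on the covariance inequality of Koltchinskii and Lounici (2017), a concentration bound of Wang et al. (2021), and the Davis–Kahan theorem. They also use an eigenspace expansion and a vector concentration inequality from Fan et al. (2019).

The proof below uses neither the intermediate eigenspace nor these five results. It stays in the spectral norm until the last line, and it takes no moments of $\widehat\Sigma_j^{-1}$. This also removes two difficulties in the Supplement. Inequality (A.1) there needs a bound on $\|\widehat\Sigma_j^{-1}\|$ that invertibility does not supply, and Lemma 7 there draws a Frobenius bound from a spectral one.

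The ingredients have precedents. Charisopoulos et al. (2021) and Zheng and Tang (2022) analyze distributed eigenspace estimates by averaging local linear expansions in the spectral norm. Bounds like those of Lemma 1 appear in Koltchinskii and Lounici (2016), Luo et al. (2021) and Xia (2021). Lemma 2 uses the averaging device of Hoeffding (1963, Section 5), and Liu et al. (2026) apply U-statistic bounds to other dimension reduction matrices. The simplification here comes from placing every local moment, and the linear term of every local projection, in one class of V-statistics.

## 2 When the Local Estimates are Sparse

Write $\langle U,V\rangle=\mathrm{tr}(U^{\mathrm T}V)$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$-norm. The second algorithm of Xu et al. (2022) takes $\widehat\Omega_j$ to be a symmetric minimizer of

$$\langle\Phi,\widehat\Sigma_j\Phi\widehat\Sigma_j\rangle-2\langle\Phi,\widehat M_j\rangle+\lambda_j\|\Phi\|_1. \tag{2.1}$$

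Each node sends the top $d_0$ eigenvectors of this matrix, and Step 3 returns $\widehat B_{a2}$. Let $s_j$ be the number of nonzero entries of $\Omega_j$.

**Theorem 2.** *Under Conditions (C1)–(C3), if $p\ge2$ and $\lambda_j\ge C_0\{\log(p)/n\}^{1/2}$ for all $j$, with $C_0$ sufficiently large, then*

$$\|\mathrm{dist}(\widehat B_{a2},B)\|_{\psi_1}\le C\gamma^{-3/2}\max_j\lambda_js_j^{1/2}.$$

Xu et al. (2022) take $\lambda_j$ to be a large multiple of $\kappa_j^{-1}\{\log(p)/n\}^{1/2}$, where $\kappa_j\in(0,1]$ is an irrepresentability margin. Their bias term has order $\max_j\kappa_j^{-1}D_j\{s_j\log(p)/n\}^{1/2}$. Here $D_j$ is the $\infty$-norm of the inverse of a principal submatrix of $\Sigma_j\otimes\Sigma_j$, so $D_j\ge K^{-2}$. Theorem 2 therefore implies their bound, in which $K$ and $\gamma$ are treated as constants.

## 3 Two Useful Lemmas

The first lemma is deterministic and allows perturbations of any size. It uses the fact that orthogonal projections of equal rank satisfy $\|\widehat P-P\|=\|(I-\widehat P)P\|\le1$ (Golub and Van Loan, 2013, Theorem 2.5.1).

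**Lemma 1.** *Let $\Omega$ be a symmetric matrix satisfying (C3), with pseudoinverse $\Omega^+$. Let $W$ be symmetric, and let $\widehat P$ project onto the top $d_0$ eigenvectors of $\widehat\Omega=\Omega+W$. Define $\eta=\|W\|/\gamma$ and $\ell(W)=(I-P)W\Omega^++\Omega^+W(I-P)$. Then*

$$\|\widehat P-P\|\le2\eta,\qquad\|\widehat P-P-\ell(W)\|\le12\eta^2.$$

*Proof of Lemma 1:* Put $\widehat Q=I-\widehat P$. Because $\Omega$ has rank $d_0$, Weyl's inequality gives $\|\widehat Q\widehat\Omega\|\le\|W\|$. From $P=\Omega\Omega^+$ we obtain

$$\widehat QP=\widehat Q\widehat\Omega\Omega^+-\widehat QW\Omega^+,$$

which proves the first bound. Since $\widehat Q\widehat\Omega=\widehat Q\widehat\Omega\widehat Q$ and $\Omega^+=P\Omega^+$, the same identity can be written as

$$\widehat QP+(I-P)W\Omega^+=(\widehat Q\widehat\Omega)(\widehat QP)\Omega^++(\widehat P-P)W\Omega^+.$$

By the first bound, the right side has norm at most $4\eta^2$. Substituting this and its transpose into the identity $\widehat P-P=-\widehat QP-P\widehat Q+(\widehat P-P)^2$ proves the second bound. □

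Suppose $n\ge5$. We call a square random matrix $V$, computed at one node, *regular* if

$$V=n^{-5}\sum_{\mathbf i\in\{1,\dots,n\}^5}G(z_{\mathbf i}),\qquad z_{\mathbf i}=(z_{i_1},\dots,z_{i_5}),$$

where $EG(z_1,\dots,z_5)=0$ and $\|u^{\mathrm T}G(z_{\mathbf i})v\|_{\psi_1}\le C$ for all $\mathbf i$ and all unit vectors $u,v$. Regularity is preserved by sums of boundedly many terms, and by multiplication on either side by nonrandom matrices of bounded norm.

We need three textbook facts; for the first two see Vershynin (2010, Lemmas 5.15 and 5.2).

- (F1) If $EZ=0$ and $\|Z\|_{\psi_1}\le C$, then $Ee^{\tau Z}\le e^{C\tau^2}$ for $|\tau|\le c$.
- (F2) The unit sphere of $\mathbb R^q$ has an $a$-net with at most $(1+2/a)^q$ points. By approximation, $\|V\|\le2\max u^{\mathrm T}Vv$, where $u,v$ range over a $1/4$-net.
- (F3) If $Z\ge0$ and $\mathrm{pr}\{Z>a(1+t)\}\le e^{-t}$ for all $t\ge0$, then $\|Z\|_{\psi_1}\le2a$, by comparison with an exponential variable.

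**Lemma 2.** *Let $V_j$ be a regular $q\times q$ matrix at node $j$, for $j=1,\dots,m$. For every $t\ge0$, with probability at least $1-e^{-t}$,*

$$\Big\|m^{-1}\sum_{j=1}^mV_j\Big\|\le C\left\{\Big(\frac{q+t}N\Big)^{1/2}+\frac{q+t}N+\frac1n\right\}.$$

*Proof of Lemma 2:* Fix unit vectors $u,v$, and put $Z=m^{-1}\sum_ju^{\mathrm T}V_jv$. Let $\rho(\mathbf i)\in\{1,\dots,5\}^5$ be obtained by replacing each entry of $\mathbf i$ with the position of its first occurrence. Define

$$g_j(z_1,\dots,z_5)=n^{-5}\sum_{\mathbf i}u^{\mathrm T}G_j(z_{\rho(\mathbf i)})v.$$

Then $\|g_j\|_{\psi_1}\le C$. Only tuples with a repeated index contribute to $Eg_j$. They form a fraction at most $10/n$ of all tuples, so $|Eg_j|\le C/n$.

For a uniform permutation $\pi$ of $\{1,\dots,n\}$, the tuples $\pi(\rho(\mathbf i))$ and $\pi(\mathbf i)$ have the same law. Hence, with $b=\lfloor n/5\rfloor$, the variable $Z$ is the average over $\pi$ of

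$$(mb)^{-1}\sum_{j=1}^m\sum_{l=1}^bg_j(z_{\pi(5l-4),j},\dots,z_{\pi(5l),j}).$$

For each $\pi$, this is a mean of $mb\ge N/10$ independent variables. Thus $|EZ|\le C/n$, and Jensen's inequality and (F1) give

$$Ee^{\tau(Z-EZ)}\le e^{C\tau^2/N}\quad\text{for }|\tau|\le cN.$$

By Markov's inequality, $Z-EZ\le C\{(t'/N)^{1/2}+t'/N\}$ with probability at least $1-e^{-t'}$. Take $t'=t+q\log81$ and a union bound over the pairs $u,v$ in (F2). □

## 4 Proof of Theorem 1

We may assume $n\ge5$, because the distance never exceeds $(2d_0)^{1/2}$.

*Step 1: The moment errors are regular.* Fix a node. Since $x_i-\bar x=n^{-1}\sum_k(x_i-x_k)$, each statistic below is the average of the listed kernel over all index tuples.

| Statistic | Kernel |
|---|---|
| $\widehat\Sigma$ | $(x_1-x_2)(x_1-x_2)^{\mathrm T}/2$ |
| $\widehat p_h$, sliced | $1(Y_1\in J_h)$ |
| $\widehat A_h$, sliced | $(x_1-x_2)(x_3-x_4)^{\mathrm T}1(Y_1\in J_h,\ Y_3\in J_h)$ |
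| $\widehat A_1$, cumulative | $(x_1-x_2)(x_3-x_4)^{\mathrm T}1(Y_1\le Y_5,\ Y_3\le Y_5)$ |

The expectations of these kernels are $\Sigma$, $p_h$, $A_h$ and $A_1$. They have bounded norms, because (C1) gives $\|\mu(J)\|\le K$ and hence $\mathrm{tr}(A_h)\le K^2$. By the Cauchy–Schwarz inequality, $\|ZZ'\|_{\psi_1}\le2\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$ for any two variables, independent or not. It follows from (C1) that

$$\widehat\Sigma-\Sigma,\qquad\widehat A_h-A_h,\qquad(\widehat p_h-p_h)I \tag{4.1}$$

are all regular.

Let $\varepsilon$ be the largest norm of these $2H+1$ matrices, and put $a=(p+t)/n$. Lemma 2 with $m=1$ and a union bound give $\varepsilon\le C(a^{1/2}+a)$ with probability at least $1-e^{-t}$. On this event, $\varepsilon^2\le Ca$ if $a\le1$, and $\varepsilon\le Ca$ otherwise. By (F3),

$$\|\min(\varepsilon,\varepsilon^2)\|_{\psi_1}\le Cp/n. \tag{4.2}$$

*Step 2: Each local projection has a regular linear term.* The part of $\widehat\Omega-\Omega$ that is linear in the errors (4.1) is

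$$D=\sum_{h=1}^H\Sigma^{-1}\left\{\frac{\widehat A_h-A_h}{p_h}-\frac{(\widehat p_h-p_h)A_h}{p_h^2}\right\}\Sigma^{-1}-\Sigma^{-1}(\widehat\Sigma-\Sigma)\Omega-\Omega(\widehat\Sigma-\Sigma)\Sigma^{-1}.$$

This matrix is regular, and $\|D\|\le C\varepsilon$. Define $L_j=\ell(D)$ and $R_j=\widehat P_j-P-L_j$. Because $\|\gamma\Omega^+\|\le1$, the matrix $\gamma L_j$ is regular. We claim that, for every sample,

$$\|R_j\|\le C\gamma^{-2}\min(\varepsilon,\varepsilon^2). \tag{4.3}$$

If $\varepsilon>1/(2K)$, then $\|R_j\|\le1+\|L_j\|\le C\gamma^{-1}\varepsilon$, which implies (4.3).

If $\varepsilon\le1/(2K)$, then $\|\widehat\Sigma^{-1}\|$ and $\widehat p_h^{-1}$ are at most $2K$. Apply the identity

$$\widehat S^{-1}=S^{-1}-S^{-1}(\widehat S-S)S^{-1}+\{S^{-1}(\widehat S-S)\}^2\widehat S^{-1}$$

to $S=\Sigma$ and $S=p_h$, and multiply out $\widehat\Omega=\sum_h\widehat p_h^{-1}\widehat\Sigma^{-1}\widehat A_h\widehat\Sigma^{-1}$. Every term outside $\Omega+D$ contains at least two of the errors (4.1). Hence $W=\widehat\Omega-\Omega$ satisfies $\|W-D\|\le C\varepsilon^2$ and $\|W\|\le C\varepsilon$. Lemma 1 now gives

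$$\|R_j\|\le12\gamma^{-2}\|W\|^2+2\gamma^{-1}\|W-D\|\le C\gamma^{-2}\varepsilon^2,$$

which proves (4.3).

*Step 3: Average over the nodes.* Let $\widehat P=\widehat B_{a1}\widehat B_{a1}^{\mathrm T}$. The first bound of Lemma 1, with $(P,\widehat T,1)$ in place of $(\Omega,\widehat\Omega,\gamma)$, gives

$$\|\widehat P-P\|\le2\|\widehat T-P\|\le2\Big\|m^{-1}\sum_jL_j\Big\|+2m^{-1}\sum_j\|R_j\|. \tag{4.4}$$

For the first term, apply Lemma 2 and (F3) to the regular matrices $\gamma L_j$. For the second, use (4.2), (4.3) and the triangle inequality. This yields

$$\big\|\,\|\widehat P-P\|\,\big\|_{\psi_1}\le C\{\gamma^{-1}(p/N)^{1/2}+\gamma^{-2}p/n\}.$$

Finally, $\widehat P-P$ has rank at most $2d_0$, so $\mathrm{dist}(\widehat B_{a1},B)\le(2d_0)^{1/2}\|\widehat P-P\|$. □

## 5 Proof of Theorem 2

We use the standard lasso argument (Bickel et al., 2009) with the block decomposition of Candès et al. (2006). Running it at every sparsity level lets one tuning parameter serve all confidence levels, an effect known from Bellec et al. (2018).

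Fix a node and an integer $k\ge s$, and put $\delta=\{k\log(p)/n\}^{1/2}$. We shall show that

$$\mathrm{pr}(\|\widehat P_j-P\|>C\gamma^{-1}\lambda k^{1/2})\le e^{-k}. \tag{5.1}$$

Take $C_0\ge1$, so that $\lambda k^{1/2}\ge\delta$. Since $\|\widehat P_j-P\|\le1$, we may assume $\delta\le c$ for a small constant $c$. In particular, $n\ge\max(5,k)$.

*Step 1: Deviations in sparse directions.* Let $\mathcal U$ be the set of $p\times p$ matrices with at most $k$ nonzero entries and Frobenius norm at most one. We claim that, with probability at least $1-e^{-k}$,

$$|\langle U,\widehat\Sigma U'\widehat\Sigma-\Sigma U'\Sigma\rangle|+|\langle U,\widehat M-M\rangle|\le C\delta\quad\text{for all }U,U'\in\mathcal U. \tag{5.2}$$

Take $t=Ck\log p$, large enough to cover the union bounds below. Apply Lemma 2 with $m=1$ to each scalar $\widehat p_h-p_h$, and to each principal submatrix of $\widehat\Sigma-\Sigma$ of order at most $4k$. There are at most $p^{4k}$ such submatrices, so all these norms are simultaneously at most $C\delta$. Any two members of $\mathcal U$ are supported on a common principal submatrix of this size. This bounds the first term of (5.2).

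Next fix $U\in\mathcal U$. The kernel of $\langle U,\widehat A_h-A_h\rangle$ is bounded in absolute value by $|\xi^{\mathrm T}U\xi'|+K^2$, where $\xi=x_{i_1}-x_{i_2}$ and $\xi'=x_{i_3}-x_{i_4}$. For any indices, $\|\xi^{\mathrm T}U\xi'\|_{\psi_1}\le C\|U\|_1\le Ck^{1/2}$. For distinct indices and $r\ge2$, conditioning on $\xi'$ gives

$$\|\xi^{\mathrm T}U\xi'\|_{L_r}^2\le Cr\Big\|\sum_l(U\xi')_l^2\Big\|_{L_{r/2}}\le Cr\sum_l\|(U\xi')_l\|_{L_r}^2\le Cr^2.$$

The function $g$ in the proof of Lemma 2 therefore satisfies $\|g\|_{\psi_1}\le C(1+k^{1/2}/n)\le C$ and $|Eg|\le Ck^{1/2}/n\le C\delta$. That proof gives $\langle U,\widehat A_h-A_h\rangle\le C\delta$ with probability at least $1-e^{-t}$.

The set $\mathcal U$ is a union of at most $p^{2k}$ unit balls of dimension at most $k$. Taking a $1/2$-net of at most $5^k$ points on each sphere makes the last bound uniform over $\mathcal U$, at the cost of a factor two. Since $\widehat p_h\ge1/(2K)$ and $\|A_h\|_F\le K^2$, the claim (5.2) follows from

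$$\widehat M-M=\sum_h\{\widehat p_h^{-1}(\widehat A_h-A_h)+(\widehat p_h^{-1}-p_h^{-1})A_h\}.$$

*Step 2: The local error.* Assume (5.2). Put $\Delta=\widehat\Omega-\Omega$ and $\nu=\|\Delta\|_F+k^{-1/2}\|\Delta\|_1$. Sort the entries of $\Delta$ by decreasing magnitude and cut them into blocks of size $k$. Each block after the first has Frobenius norm at most $k^{-1/2}$ times the $\ell_1$-norm of its predecessor. Thus $\Delta$ lies in $\nu$ times the convex hull of $\mathcal U$.

Moreover, $M=\Sigma\Omega\Sigma$, the matrix $\Omega$ has at most $k$ nonzero entries, and $\|\Omega\|_F\le\mathrm{tr}(\Omega)\le C$. Hence (5.2) gives

$$2|\langle\Delta,\widehat M-\widehat\Sigma\Omega\widehat\Sigma\rangle|\le C_1\delta\nu,\qquad\langle\Delta,\widehat\Sigma\Delta\widehat\Sigma\rangle\ge K^{-2}\|\Delta\|_F^2-C_1\delta\nu^2. \tag{5.3}$$

The sparsity of $\Omega$ also gives

$$\|\Omega\|_1-\|\widehat\Omega\|_1\le2k^{1/2}\|\Delta\|_F-\|\Delta\|_1=k^{1/2}(3\|\Delta\|_F-\nu).$$

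Compare the values of (2.1) at $\widehat\Omega$ and $\Omega$. If $C_0\ge2C_1$, then

$$0\le\langle\Delta,\widehat\Sigma\Delta\widehat\Sigma\rangle\le C_1\delta\nu+\lambda(\|\Omega\|_1-\|\widehat\Omega\|_1)\le\lambda k^{1/2}(3\|\Delta\|_F-\nu/2).$$

This forces $\nu\le6\|\Delta\|_F$. For small $c$, the lower bound in (5.3) is then at least $\|\Delta\|_F^2/(2K^2)$. Therefore $\|\Delta\|_F\le6K^2\lambda k^{1/2}$, and Lemma 1 proves (5.1).

*Step 3: Average over the nodes.* For each $t\ge0$, take $k=s_j+\lceil t\rceil$ in (5.1). By (F3), the $\psi_1$-norm of $\|\widehat P_j-P\|$ is at most $C\gamma^{-1}\lambda_js_j^{1/2}$. As in (4.4),

$$\mathrm{dist}(\widehat B_{a2},B)\le2(2d_0)^{1/2}m^{-1}\sum_j\|\widehat P_j-P\|.$$

The theorem follows because $d_0\gamma\le\mathrm{tr}(\Omega_j)\le C$. □
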